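\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\DeclareMathOperator{\Th}{Th}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SF}{\mathcal{S}_F}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Mechanical Proofs with Counting:\\ A Decidability Dichotomy for Pisot-Regular Sequences and Integer Rational Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decision procedures used for the Fibonacci and Tribonacci words can also count. The counts are regular sequences, and only the synchronized ones can be used in further predicates. We show that no algorithm can lift this restriction: for every Pisot numeration system $U$, including base $k$, and every $U$-regular $f:\N^d\to\N$, the first-order theory of $(\N,+,V_U,f)$ is decidable if and only if $f$ is $U$-synchronized.

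This follows from a dichotomy for finite sets of integer-valued rational series. Either all linear inequalities between their values are recognized by finite automata, or adding these inequalities to the automatic relations gives an undecidable theory. We describe the sets of the first kind explicitly. As an application, if the letters of a $U$-automatic word have frequencies, then its letter counts can be added to $(\N,+,V_U)$ without losing decidability exactly when its abelian complexity is bounded.
\end{abstract}

\section{Decidability}

Many theorems about infinite words are now proved by translating a first-order statement into a finite automaton. The method goes back to B\"uchi \cite{Bu}, and it is available in every \emph{Pisot numeration system}. By this we mean a strictly increasing sequence of integers $U=(U_j)_{j\ge0}$, with $U_0=1$, satisfying the linear recurrence given by the minimal polynomial of a Pisot number $\alpha$. Base $k$, Fibonacci representation and Tribonacci representation are examples.

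Each natural number has a greedy representation $n=\sum_j n_jU_j$. Let $V_U(n)$ be the least $U_j$ with $n_j\ne0$, and put $V_U(0)=1$. A relation on $\N$ is \emph{$U$-automatic} if a finite automaton recognizes it when reading these representations in parallel. The basic result is due to Bruy\`ere and Hansel \cite{BH}; see also Frougny \cite{Fr}.

\begin{theorem}\label{bh}
Let $U$ be a Pisot numeration system. The greedy representations form a regular language, a relation is $U$-automatic if and only if it is definable in $(\N,+,V_U)$, and $\Th(\N,+,V_U)$ is decidable.
\end{theorem}

Mousavi and Shallit \cite{MS} implemented the Tribonacci case and applied it to the Tribonacci word $\bf T$. Besides deciding statements, they counted factors, squares and cubes. The outcome of such a count is a \emph{$U$-regular} sequence, one computed by a product of matrices indexed by the digits of its argument \cite{AS,CRS}. In general it cannot be used inside another predicate.

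Their treatment of abelian properties contains an exception. The number of occurrences of a letter in a prefix of $\bf T$ is \emph{$U$-synchronized} \cite{CM}, meaning that its graph is $U$-automatic, and so they can quantify over its values. They remark that their argument applies whenever letter counts are synchronized.

Which other counts could be admitted, perhaps by a cleverer algorithm? The absence of an automaton does not settle this. For instance, by a theorem of Elgot and Rabin \cite{ER}, the non-automatic set $\{2^{n!}:n\ge0\}$ can be added to $(\N,+,V_2)$ without losing decidability. We prove that nothing like this happens for regular sequences.

\begin{theorem}\label{seq}
Let $U$ be a Pisot numeration system and let $f:\N^d\to\N$ be $U$-regular. Then $\Th(\N,+,V_U,f)$ is decidable if and only if $f$ is $U$-synchronized.
\end{theorem}

We deduce this from Theorem~\ref{main}, which mentions no numeration system. It determines all finite sets of integer-valued rational series whose linear inequalities can be added to the automatic relations without losing decidability. Pisot numbers appear in its conclusion, not in its hypotheses.

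Many particular expansions of B\"uchi's theories are known to be undecidable. One may add a suitable increasing function on digit positions \cite{ER,Tho}, the function $2^x$ \cite{CP}, or a set automatic in an independent base and not ultimately periodic \cite{Vi,Be97,HS}. Two results are closest to ours. B\`es \cite{Be13} proved that a relation depending only on the cardinalities of finite sets is either definable in the weak monadic theory of $(\N,<)$ or makes it undecidable. Karimov, Nieuwveld and Ouaknine \cite{KNO} proved that $\Th(\N,<,n\mapsto\max(0,u_n))$ is undecidable when $(u_n)$ is an integer linear recurrence sequence with exactly two dominant roots, both simple, whose ratio is not a root of unity. Their base language is weaker than ours, so their theorem does not follow from this paper. We use one of their ideas in Section~\ref{osc}.

\section{Rational series and expansions}

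Let $\Sigma$ be a finite alphabet containing two distinct letters $0$ and $1$. Positions in a word are numbered from $0$, starting at the left. Accordingly, we write integers with the \emph{least} significant digit first.

A relation on $\Sigma^*$ is \emph{automatic} if a finite automaton recognizes it when the arguments are padded on the right with blanks and read in parallel. A function is automatic if its graph is. Automatic relations are effectively closed under first-order definitions, so their first-order theory is decidable.

A function $f:\Sigma^*\to\Q$ is a \emph{rational series} if $f(w)=\lambda\mu(w)\gamma$ for a row vector $\lambda$, a matrix-valued morphism $\mu$ and a column vector $\gamma$, all over $\Q$. We refer to \cite{BR} for the standard facts about them. Throughout, $F$ is a finite set of rational series \emph{with values in $\Z$}. An \emph{$F$-inequality} is a relation on words of the form
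$$a_1f_1(w_1)+\cdots+a_kf_k(w_k)\ge a_0\qquad(f_i\in F,\ a_i\in\Q).$$
Let $\SF$ be the structure on $\Sigma^*$ having all automatic relations and all $F$-inequalities. In formulas they are named by automata and by lists of coefficients.

A \emph{Perron number} is a real algebraic integer $\theta>1$ whose other conjugates have modulus less than $\theta$. It is \emph{Pisot} if they have modulus less than $1$. We write $\Tr$ for the trace to $\Q$ from the field generated by the algebraic number under discussion. Thus $\Tr(\theta^n)\sim\theta^n$ if $\theta$ is Perron.

\begin{definition}
Let $\theta$ be a Perron number and $p\ge1$ an integer. A \emph{$(\theta,p)$-expansion} of $f$ is an identity
$$f(w)=b(w)+\Tr\Bigl(\sum_{0\le j\le |w|/p}d_j(w)\,\theta^j\Bigr)\qquad(w\in\Sigma^*)$$
with the following properties.
\begin{itemize}
\item The function $b$ takes finitely many rational values, each on a regular language.
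\item The \emph{digits} $d_j(w)$ lie in a finite subset of $\Q(\theta)$, and for each $c$ the relation $\{(w,0^{pj}):d_j(w)=c\}$ is automatic.
\end{itemize}
The expansion is \emph{sparse} if the number of nonzero digits is bounded independently of $w$. The set $F$ is \emph{tame} if its members have $(\theta,p)$-expansions for one common pair $(\theta,p)$, where either $\theta$ is Pisot or all the expansions are sparse.
\end{definition}

\begin{example}\label{ex}
In a Pisot numeration system we have $U_j=\Tr(c\alpha^j)$ for some positive $c\in\Q(\alpha)$. So the value of a representation has an $(\alpha,1)$-expansion with digits $cn_j$.

The sum of the first $n$ terms of the $\pm1$ Rudin--Shapiro sequence, as a function of the binary representation of $n$, has a $(2,2)$-expansion. This corresponds to the automata of Rampersad and Shallit \cite{RS}, which read the argument in base $4$ and the value in base $2$.

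For the non-Pisot number $\theta=(1+\sqrt{13})/2$, the series $\Tr(\theta^{|w|})$ has a sparse expansion.
\end{example}

Here is our main result.

\begin{theorem}\label{main}
For a finite set $F$ of integer-valued rational series, the following are equivalent:
\begin{itemize}
\item[(a)] $F$ is tame;
\item[(b)] every $F$-inequality is automatic;
\item[(c)] $\Th(\SF)$ is decidable.
\end{itemize}
If they fail, then finitely many relations of $\SF$ already have an undecidable theory. Given linear representations of the members of $F$, one can decide which case occurs.
\end{theorem}

Section~\ref{pos} treats tame sets. Section~\ref{neg} exhibits four sources of undecidability, and Section~\ref{struct} shows that a set avoiding all four is tame. The applications follow in Sections~\ref{enum} and~\ref{abel}.

\section{A decision procedure for tame series}\label{pos}

For Pisot numbers the next construction is essentially that of \cite{Fr,BH}. In the sparse case it rests on the domination of the leading term, as in Semenov's work \cite{Sem}.

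\begin{theorem}\label{tame}
If $F$ is tame, then every $F$-inequality is automatic, and an automaton for it can be computed from its coefficients.
\end{theorem}

\begin{proof}
After substituting the expansions, the inequality reads
\begin{equation}\label{sign}
b+\Tr\Bigl(\sum_{j=0}^J e_j\theta^j\Bigr)\ge0 .
\end{equation}
Here $b$ takes finitely many values, the $e_j$ lie in a finite set $\Delta\subset\Q(\theta)$, and both are obtained from the arguments by automatic relations. If $\theta$ is not Pisot, at most $k$ of the $e_j$ are nonzero, for a known $k$. Regular languages are closed under reversal and projection. So it suffices to build, for each value of $b$, an automaton that tests \eqref{sign} on input $e_J,\dots,e_0$.

The automaton starts with $x=0$ and replaces $x$ by $\theta x+e$ on reading $e$. Let $s(x)=\sum|\sigma(x)|$, the sum being over the embeddings $\sigma:\Q(\theta)\to\C$ other than the identity. Choose integers $D\ge\max_{e\in\Delta}(|e|+s(e))$ and $C>\max(|b|,D/(\theta-1))$. If $x-s(x)\ge C$, then $\Tr(x)>|b|$, and
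$$(\theta x+e)-s(\theta x+e)\ge\theta(x-s(x))-D\ge C .$$
All such $x$ can therefore be merged into an accepting sink. Likewise all $x$ with $-x-s(x)\ge C$ can be merged into a rejecting sink. We claim that only finitely many other values are reached.

If $\theta$ is Pisot, then $s(x)$ is bounded on reachable values, and outside the sinks $|x|<C+s(x)$. These $x$ have a common denominator and bounded conjugates, so there are finitely many.

Otherwise, let the automaton also count nonzero digits, rejecting if there are more than $k$. If $x\ne0$, then $\theta^nx$ lies in a sink for all large $n$, because $\theta$ is Perron. The claim follows by induction on the number of nonzero digits read.

In both cases a breadth-first search with algebraic numbers finds the automaton.
\end{proof}

\section{Four sources of undecidability}\label{neg}

\subsection{Grids}

Fix an integer $L\ge1$, called the \emph{scale}. We code $n\in\N$ by $0^{Ln}$, and a finite set $X\subset\N$ by the shortest binary word with $1$'s exactly at the positions $Ln$, $n\in X$. Order and membership are automatic. So formulas of $\SF$ can quantify over numbers and finite sets of numbers.

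We say that $F$ \emph{has grids} if, for some scale, there is a formula $E(x,y;\bar z)$ of $\SF$ with the following property. For every $n\ge2$ there are parameters $\bar z$ and numbers $x_0<\dots<x_{n^2-1}$ such that
$$E(x_a,x_b;\bar z)\iff b=a+n\qquad(0\le a,b<n^2).$$
The passage from grids to undecidability is standard; see Seese \cite{See}.

\begin{lemma}\label{grid}
If $F$ has grids, then finitely many relations of $\SF$ have an undecidable theory.
\end{lemma}

\begin{proof}
Consider parameters $\bar z$ and finite sets $Y\subseteq X$ with $\min X\in Y$. Cut $X$ into consecutive rows, starting a row at each element of $Y$. Call $(\bar z,X,Y)$ a \emph{rectangle} if the restriction of $E$ to $X$ is the union of increasing bijections from each row to the next. This is expressible by a formula, and by hypothesis all squares occur.

Given a finite set of Wang tiles, we can write a sentence saying that every rectangle can be tiled, using one set variable for each tile. It is true if and only if the tiles can tile the plane, which is undecidable \cite{Ber}. All these sentences use the same finitely many relations.
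\end{proof}

The next criterion is in the spirit of \cite{ER,Tho}, but allows parameters and bounded errors.

\begin{lemma}\label{drift}
Let $h_z:\N\to\N$ be a family of functions defined by one formula of $\SF$ with parameter $z$. Suppose there is $B\ge1$ such that, for every $N$, some $z$ and $T$ satisfy
$$h_z(T)\ge T+N\quad\text{and}\quad h_z(t')-h_z(t)\ge\frac{t'-t}{B}-B\quad(t'\ge t\ge T).$$
Then $F$ has grids.
\end{lemma}

\begin{proof}
Given $n$, put $x_a=T+a\lfloor N/n\rfloor$ for $a<n$, and $x_{a+n}=h_z(x_a)$ for $a\ge0$. The gaps $g_a=x_{a+1}-x_a$ are at least $\lfloor N/n\rfloor$ for $a<n$. Also $g_{a+n}\ge g_a/B-B$ as long as $x_{a+1}\ge x_a\ge T$. If $N$ is large in terms of $n$ and $B$, it follows that $x_0<\dots<x_{n^2+n-1}$. Take $E$ to be $y=h_z(x)$.
\end{proof}

\subsection{Terms and pumps}

A \emph{term} is a function of the form $a_0+\sum_i a_if_i(\tau_i(\bar z))$, where $a_i\in\Q$, $f_i\in F$, and the $\tau_i$ are automatic functions. A function into a finite-dimensional $\Q$-vector space is a term if its coordinates are. Terms are closed under $\Q$-linear maps and under substitution of automatic functions. Inequalities between scalar terms are definable in $\SF$.

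From now on, $\mu:\Sigma^*\to\Q^{r\times r}$ is the direct sum of minimal linear representations of the members of $F$. Each $f\in F$ is then a linear function of $\mu$.

\begin{lemma}\label{terms}
The function $\mu$ is a term, and the eigenvalues of each $\mu(v)$ are algebraic integers. At scale $|v|\ge1$, every rational sequence satisfying the recurrence given by the minimal polynomial of $\mu(v)$ is a term.
\end{lemma}

\begin{proof}
In a minimal representation the rows $\lambda\mu(x)$ span the row space, and the columns $\mu(y)\gamma$ span the column space. Hence each entry of $\mu(w)$ is a fixed linear combination of functions $f(xwy)$, with $f\in F$ and $x,y$ fixed words. The map $w\mapsto xwy$ is automatic, so $\mu$ is a term. Since $F$ is integer-valued, the matrices $\mu(w)$ also have a common denominator. Therefore $\Z[\mu(v)]$ is a finitely generated $\Z$-module, and the eigenvalues are integral.

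Let $k$ be the degree of the minimal polynomial of $\mu(v)$, and let $(a_n)$ satisfy the recurrence. The matrices $\mu(v)^n$, $n<k$, are linearly independent. So some linear form $\ell$ satisfies $a_n=\ell(\mu(v^n))$ for $n<k$, and hence for all $n$. Finally, $n\mapsto v^n$ is automatic at scale $|v|$.
\end{proof}

The eigenvalues of a rational $r\times r$ matrix, together with their absolute values, generate a field of degree at most $2^rr!$. Fix a computable integer $e\ge1$ such that $\zeta^e=1$ for all roots of unity $\zeta$ of at most this degree. A \emph{pump} is the $e$'th power of a nonempty word. Powers of pumps are pumps. By the choice of $e$,
\begin{equation}\label{free}
\parbox{0.82\textwidth}{if $v$ is a pump, the nonzero eigenvalues of $\mu(v)$ and their absolute values generate a torsion-free multiplicative group.}
\end{equation}

Let $P_v(\xi)$ be the spectral projection of $\mu(v)$ for $\xi$; it is zero if $\xi$ is not an eigenvalue. We will show that if $F$ has no grids, then the following hold for all pumps $v,v'$ of equal length and all words $u$.
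\begin{itemize}
\item[(P1)] Each eigenvalue of $\mu(v)$ is $0$, $1$, or a conjugate of a Perron number.
\item[(P2)] Each nonzero eigenvalue of $\mu(v)$ is a simple root of the minimal polynomial of $\mu(v)$. At most one Perron number occurs among the eigenvalues of $\mu(v)$ and $\mu(v')$ together.
\item[(P3)] $P_v(\xi)\,\mu(u)\,P_{v'}(\xi')=0$ whenever $\xi\ne0$ and $\xi'\notin\{0,1,\xi\}$.
\end{itemize}
In the next three subsections the scale is $|v|$.

\subsection{Oscillation}\label{osc}

The idea of extracting arbitrary finite patterns from an oscillating recurrence is that of Karimov, Nieuwveld and Ouaknine \cite{KNO}, building on \cite{HS}. Since we can quantify over finite sets, we need not control consecutive terms. This lets us handle any number of dominant roots.

\begin{lemma}\label{p1}
If $F$ has no grids, then {\rm(P1)} holds.
\end{lemma}

\begin{proof}
Let $\xi\notin\{0,1\}$ be an eigenvalue of $\mu(v)$, with conjugates $\xi_i$. By \eqref{free} it is not a root of unity, so Kronecker's theorem gives $R:=\max|\xi_i|>1$. Put $I=\{i:|\xi_i|=R\}$ and $\omega=(\xi_i/R)_{i\in I}$. If all coordinates of $\omega$ equal $1$, then $R$ is a Perron number conjugate to $\xi$. So suppose that $\omega_{i_0}\ne1$. By \eqref{free}, $\omega_{i_0}$ is not a root of unity, and in particular it is not real.

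Let $G$ be the closure of $\{\omega^n:n\ge0\}$. It is a compact group, and each of its points is a limit of powers $\omega^n$ with $n\to\infty$. Its character group is isomorphic to the group generated by the $\omega_i$, which is torsion-free. Hence $G$ is a connected torus.

For a real polynomial $Q$, the function $\Phi(z)=\sum_{i\in I}Q(\xi_i)z_i$ is real on $G$. By interpolation we can arrange that $\Phi(z)=2\operatorname{Re}z_{i_0}$, which takes both signs. After a small perturbation, $Q$ is rational and $\Phi$ still takes both signs. By Lemma~\ref{terms}, the sequence
$$a_n=\Tr(Q(\xi)\xi^n)=R^n\bigl(\Phi(\omega^n)+o(1)\bigr)$$
is a term.

We claim that for every nonempty open $O\subseteq G$ and every real $y$, there are arbitrarily large $m$ such that $R^m\Phi(\omega^mz)=y$ for some $z\in O$. We may assume that $O$ is connected. Since $\Phi$ is a nonzero trigonometric polynomial, its zero set is nowhere dense. The closures of $\{\Phi>0\}$ and $\{\Phi<0\}$ therefore cover $G$, and so they meet. Choose a translate $gO$ containing a common point. Then there are $z_+,z_-\in O$ with $\Phi(gz_+)>0>\Phi(gz_-)$. As $m\to\infty$ with $\omega^m\to g$, we have $R^m\Phi(\omega^mz_\pm)\to\pm\infty$. The intermediate value theorem proves the claim.

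Now let $y_1,\dots,y_k$ be distinct integers. Applying the claim $k$ times, and shrinking the open set each time, we get $m_1<\dots<m_k$ and a nonempty open $O$ such that
$$|R^{m_i}\Phi(\omega^{m_i}z)-y_i|<1/4\qquad(z\in O,\ 1\le i\le k).$$
For large $t$ with $\omega^t\in O$, this gives $|R^{-t}a_{t+m_i}-y_i|<1/2$ for all $i$. Thus every finite order pattern occurs in a subsequence of $(a_t)$.

In particular, for $n\ge2$ there is a set $X=\{x_0<\dots<x_{n^2-1}\}$ on which the values $a_{x_{in+j}}$, $0\le i,j<n$, increase with the lexicographic order of $(j,i)$. Let $E(x,y;X)$ say that $x<y$ and that $a_y$ is the next larger value after $a_x$ on $X$. This formula shows that $F$ has grids.
\end{proof}

\subsection{Rates of growth}

\begin{lemma}\label{p2}
If $F$ has no grids, then {\rm(P2)} holds.
\end{lemma}

\begin{proof}
Conjugate roots of a rational polynomial have equal multiplicity. So by (P1) there are three ways for (P2) to fail. In each case Lemma~\ref{terms} makes the function below definable, and Lemma~\ref{drift} applies to it.

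If $1$ is a multiple root, then $t\mapsto t$ is a term. Take $h_z(t)=t+z$.

If a Perron number $\eta$ is a multiple root, take
$$h(t)=\min\{s:\Tr(\eta^s)\ge t\Tr(\eta^t)\}=t+\log_\eta t+O(1).$$

If two Perron numbers $\eta>\eta'$ occur, take
$$h(t)=\min\{s:\Tr(\eta'^{\,s})\ge\Tr(\eta^t)\}=\frac{\log\eta}{\log\eta'}\,t+O(1).\qedhere$$
\end{proof}

\subsection{The direction of reading}

Eigenvalues alone cannot distinguish the value of a binary word from the value of its reversal. Condition (P3) does.

\begin{lemma}\label{p3}
If $F$ has no grids, then {\rm(P3)} holds.
\end{lemma}

\begin{proof}
Suppose (P3) fails for $v,u,v'$. By (P1) and (P2) there is a Perron eigenvalue $\eta$ of $\mu(v')$, with conjugates $\eta_1=\eta,\eta_2,\dots,\eta_\delta$, such that the nonzero eigenvalues of $\mu(v)$ and $\mu(v')$ are among these numbers and $\eta_0=1$. Put $C_{ij}=P_v(\eta_i)\mu(u)P_{v'}(\eta_j)$. Then $C_{ij}\ne0$ for some $j\ge1$ and $i\ne j$. Applying a Galois automorphism that sends $\eta_j$ to $\eta$, we may assume that $j=1$. So
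$$\rho=\max\{|\eta_i|:i\ne1,\ C_{i1}\ne0\}$$
is defined, and $0<\rho<\eta$.

Put $Z(m,n)=\mu(v^{m+1}uv'^{\,n})-\mu(v^muv'^{\,n+1})$. For $m,n\ge r$, condition (P2) gives
$$Z(m,n)=\sum_{i,j}(\eta_i-\eta_j)\,\eta_i^m\eta_j^n\,C_{ij}.$$
For fixed $m\ge r$ we therefore have
$$\lim_{n\to\infty}\eta^{-n}Z(m,n)=H(m):=\sum_{i\ne1}(\eta_i-\eta)\,\eta_i^m\,C_{i1}.$$
Let $\|\cdot\|$ be the largest modulus of an entry. Inverting a Vandermonde matrix shows that $\max_{0\le k<\delta}\|H(m+k)\|\asymp\rho^m$. Put $A(m,n)=\max_{0\le k<\delta}\|Z(m+k,n)\|$. It follows that there is a constant $C$, independent of $m$, such that
\begin{equation}\label{two}
C^{-1}\rho^m\eta^n\le A(m,n)\le C\rho^m\eta^n\qquad(m\ge r,\ n\ge n_0(m)).
\end{equation}

For constants $k,k'\ge0$, the function $(m,t)\mapsto v^{m+k}uv'^{\,t-m+k'}$ is automatic on $t\ge m$. Hence
$$h_m(l)=\min\{t\ge m:A(m,t-m)\ge\Tr(\eta^l)\}$$
is definable with parameter $m\ge r$. By \eqref{two}, for all $l$ sufficiently large in terms of $m$,
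$$h_m(l)=l+(1-\log_\eta\rho)\,m+O(1),$$
where the error is bounded independently of $m$. The coefficient of $m$ is positive, so Lemma~\ref{drift} gives grids.
\end{proof}

\subsection{Bases that are not Pisot}

We say that $f$ has \emph{free digits in base $\eta$} if there are words $x,y,v,v'$ with $|v|=|v'|\ge1$, and a nonzero $c\in\Q(\eta)$, such that
$$f(xv_0\cdots v_{n-1}y)-f(xv^ny)=\Tr\Bigl(c\sum_{i:\,v_i=v'}\eta^i\Bigr)$$
for all $n$ and all $v_0,\dots,v_{n-1}\in\{v,v'\}$.

In a non-Pisot base, digit strings can have a small value and a large conjugate. This is the familiar obstruction to normalization by finite automata \cite{BF}. To obtain undecidability, we determine how fast the conjugate can grow and define that rate by a formula.

\begin{lemma}\label{nonpisot}
If some $f\in F$ has free digits in a Perron base $\eta$ that is not Pisot, then $F$ has grids.
\end{lemma}

\begin{proof}
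Use the scale $|v|$ and let $K=\Q(\eta)$. For a finite set $X$, put $[X]=\sum_{i\in X}\eta^i$. Then $\Tr(c[X])$ is a term. Translating $X$ by a constant $a\ge0$ shows that $\Tr(c\eta^a[X])$ is a term too. The trace form is nondegenerate, so $[X]$ is a $K$-valued term. In particular, $\Tr(\eta^l)$ is a term. Moreover, for any finite $\Delta\subset K$ containing $0$, we can quantify over
$$B_n=\Bigl\{\sum_{i<n}d_i\eta^i:d_i\in\Delta\Bigr\},$$
uniformly in $n$, using one set variable for each digit.

Let $\sigma_1=\mathrm{id},\sigma_2,\dots$ be the embeddings of $K$, ordered so that $\rho=|\sigma_2(\eta)|$ is the largest of the $|\sigma_i(\eta)|$ with $i\ge2$. Then $1\le\rho<\eta$. Put $s_n=\sum_{i<n}\rho^i$. Let $\mathbb K$ be $\R$ or $\C$ according as $\sigma_2$ is real or not. The image of $K$ under $(\sigma_1,\sigma_2)$ is dense in $\R\times\mathbb K$. So we can choose $\Delta$ such that each point of
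$$[-\eta,\eta]\times\{z\in\mathbb K:|z|=2\}$$
is within $1$, in both coordinates, of the image of a digit.

There are $\beta_n\in B_n$ with $|\beta_n|\le1$ and $|\sigma_2(\beta_n)|\ge s_n$. Indeed, start with $\beta_0=0$. Given $\beta_n$, take $z$ of modulus $2$ in the direction of $\sigma_2(\eta\beta_n)$, or in any direction if this is zero. Choose $d\in\Delta$ near $(-\eta\beta_n,z)$ and put $\beta_{n+1}=\eta\beta_n+d$. Then $|\beta_{n+1}|\le1$ and $|\sigma_2(\beta_{n+1})|\ge\rho s_n+1=s_{n+1}$.

Let $\|\cdot\|$ be the maximum norm in a $\Q$-basis of $K$. Choose a positive integer $C$ such that $\|\beta\|\le C(|\beta|+\max_{i\ge2}|\sigma_i(\beta)|)$ for all $\beta\in K$. Put $\varepsilon=1/(4C)$, and choose a $\Q$-linear $\ell:K\to\Q$ with $|\ell(\beta)-\beta|\le\varepsilon\|\beta\|$. Define
$$A(n)=\max\{\|\beta\|:\beta\in B_n,\ |\ell(\beta)|\le1+\varepsilon\|\beta\|\}.$$
The element $\beta_n$ satisfies the constraint. Conversely, the constraint implies $|\beta|\le1+2\varepsilon\|\beta\|$, and hence
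$$\|\beta\|\le2C\bigl(1+\max_{i\ge2}|\sigma_i(\beta)|\bigr)=O(s_n).$$
Thus $A(n)\asymp s_n$ for $n\ge1$.

The function $h(l)=\min\{n:A(n)\ge\Tr(\eta^l)\}$ is definable and eventually nondecreasing. If $\rho>1$, then $h(l)=l\log\eta/\log\rho+O(1)$. If $\rho=1$, then $h(l)\asymp\eta^l$, so $h(l')-h(l)\ge l'-l$ once $l$ and $l'-l$ exceed a constant. In both cases Lemma~\ref{drift} applies.
\end{proof}

All four sources occur. Here are examples, for binary words $w=w_0\cdots w_{n-1}$.
\begin{center}
\begin{tabular}{l|l}
$f(w)$ & source of undecidability\\ \hline
$(1+2i)^n+(1-2i)^n$ & (P1) fails\\
$\sum_t w_t$, \ or \ $2^n+3^n$ & (P2) fails\\
$\sum_t w_t2^{n-1-t}$ & (P3) fails\\
$\sum_t w_t\Tr(\theta^t)$, \ $\theta=(1+\sqrt{13})/2$ & free digits in a non-Pisot base
\end{tabular}
\end{center}

\section{Recovering the digits}\label{struct}

Conditions (P1)--(P3) concern only words with one or two repeated blocks. To pass to arbitrary words we use the theorem of McNaughton and Zalcstein \cite{MZ}: a finitely generated semigroup of matrices over a field is finite if each of its elements has only finitely many distinct powers.

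\begin{theorem}\label{expand}
If {\rm(P1)--(P3)} hold, then the members of $F$ have $(\theta,p)$-expansions for a common pair $(\theta,p)$.
\end{theorem}

\begin{proof}
If $\mu(v_0)$ has a Perron eigenvalue for some pump $v_0$, call it $\theta$ and put $p=|v_0|$. Otherwise put $\theta=2$ and $p=1$. Let $\theta_1,\dots,\theta_\delta$ be the conjugates of $\theta$, and let $\theta_0=1$. For each $k\ge1$ the numbers $\theta_0^k,\dots,\theta_\delta^k$ are distinct, by \eqref{free}.

For a nonempty word $y$, consider the pump $y^{ep}$. Its nonzero eigenvalues are among the $\theta_j^{e|y|}$. This follows from (P1) and, when $v_0$ exists, from (P2) applied to $y^{ep}$ and $v_0^{e|y|}$. Let $\Pi_j(y)$ be the corresponding spectral projections. Then $\Pi_j(y^k)=\Pi_j(y)$ for $k\ge1$, and
\begin{equation}\label{spec}
\mu(y)^{epk}=\sum_{j=0}^{\delta}\theta_j^{e|y|k}\,\Pi_j(y)\qquad(k\ge r).
\end{equation}
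Any two nonempty words $y,y'$ have powers of equal length. So (P3) gives
\begin{equation}\label{orth}
\Pi_i(y)\,\mu(u)\,\Pi_j(y')=0\qquad(j\ge1,\ i\ne j).
\end{equation}

We first obtain some finite monoids. For $j\ge1$, let $W_j\subseteq\C^r$ be spanned by the columns of all the matrices $\mu(u)\Pi_j(y')$. This subspace is invariant under $\mu$. Choose $\beta_j$ with $\beta_j^p=\theta_j$, and define a morphism
$$\nu_j(w)=\beta_j^{-|w|}\,\mu(w)|_{W_j}.$$
By \eqref{spec} and \eqref{orth}, $\nu_j(y)^{epk}$ is the restriction of $\Pi_j(y)$ for all $k\ge r$. Hence $\nu_j$ has finite image, by the McNaughton--Zalcstein theorem.

Next let $W=W_1+\dots+W_\delta$, and let $\nu_0$ be the action induced by $\mu$ on $\C^r/W$. The $\Pi_j(y)$ with $j\ge1$ act as zero there. So by \eqref{spec}, $\nu_0$ has finite image too. Write $\nu=(\nu_0,\dots,\nu_\delta)$.

Let $\pi$ be a projection of $\C^r$ with kernel $W$. Then $\pi\mu(x)=\pi\mu(x)\pi$, and this matrix depends only on $\nu_0(x)$. Write $1-\pi=s_1+\dots+s_\delta$, where $s_j$ is a linear map into $W_j$. This is possible whether or not the sum of the $W_j$ is direct. Then
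\begin{equation}\label{low}
\mu(x)(1-\pi)=\sum_{j=1}^{\delta}\beta_j^{|x|}\,\nu_j(x)s_j .
\end{equation}

For $w=w_0\cdots w_{n-1}$, write $w_{<t}$, $w_{\ge t}$ and $w_{>t}$ for the indicated prefix and suffixes. Summing the successive differences of $\mu(w_{<t})\,\pi\,\mu(w_{\ge t})$, for $0\le t\le n$, gives
\begin{equation}\label{tele}
\mu(w)=\pi\mu(w)+\sum_{t<n}\mu(w_{<t})(1-\pi)\,\mu(w_t)\,\pi\mu(w_{>t})+\mu(w)(1-\pi).
\end{equation}
For $0\le t\le n$, define the \emph{type}
$$\kappa(w,t)=\bigl(t\bmod p,\ \nu(w_{<t}),\ w_t,\ \nu(w_{>t})\bigr),$$
where $w_n$ is a blank. There are finitely many types, and each is taken on an automatic set of pairs $(w,0^t)$. By \eqref{low} and \eqref{tele}, each $f\in F$ satisfies
$$f(w)=b_{\nu(w)}+\sum_{t=0}^n\sum_{j=1}^{\delta}c_{j,\kappa(w,t)}\,\theta_j^{\lfloor t/p\rfloor}$$
for certain complex constants $b_\nu$ and $c_{j,\kappa}$.

Finally, apply to this identity a $\Q$-linear map $\ell:\C\to\Q$ with $\ell(1)=1$. Let $\sigma_j$ be the embedding of $\Q(\theta)$ sending $\theta$ to $\theta_j$. For each $\kappa$, the linear form $x\mapsto\ell(\sum_jc_{j,\kappa}\sigma_j(x))$ equals $x\mapsto\Tr(c_\kappa x)$ for some $c_\kappa\in\Q(\theta)$. We obtain a $(\theta,p)$-expansion with $b(w)=\ell(b_{\nu(w)})$, in which $d_i(w)$ is the sum of the $c_{\kappa(w,t)}$ over $t\le n$ with $\lfloor t/p\rfloor=i$.
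\end{proof}

\begin{lemma}\label{sparse}
Suppose $f$ has a $(\theta,p)$-expansion. Then $f$ has a sparse $(\theta,p)$-expansion, or it has free digits in base $\theta^k$ for some $k\ge1$. From the expansion one can effectively select an alternative that holds.
\end{lemma}

\begin{proof}
Cut $w$ into blocks of length $p$, followed by one shorter block, possibly empty. Label block number $j$ with $d_j(w)$. The resulting sequences form a regular language. Take a trim deterministic automaton for it whose accepting states determine $b(w)$. The short block occurs exactly once, at the end. So it occurs on no closed path, and accepting states have no outgoing edges. For a path $\Gamma$ with digits $d_0,\dots,d_{k-1}$, put $\val(\Gamma)=\sum_j d_j\theta^j$.

Suppose two closed paths $\Gamma,\Gamma'$ at a state $q$ have the same length $k$ and different values. Let $v,v'$ be the words they spell, and let $x,y$ be spelled by paths from the initial state to $q$ and from $q$ to an accepting state. These words give free digits in base $\theta^k$, with $c=\theta^{|x|/p}(\val(\Gamma')-\val(\Gamma))$. Here $\Q(\theta^k)=\Q(\theta)$, because only one embedding of $\Q(\theta)$ fixes $\theta^k$.

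Otherwise, for a state $q$ on a nonempty closed path $\Gamma$, based at $q$, put
$$\phi(q)=\frac{\val(\Gamma)}{1-\theta^{|\Gamma|}}.$$
This quotient does not change when $\Gamma$ is replaced by a power, so it is independent of $\Gamma$. Put $\phi(q)=0$ at all other states. Rotating a closed path by one edge shows that
\begin{equation}\label{cob}
d=\phi(q)-\theta\phi(q')
\end{equation}
for each edge $q\to q'$ with digit $d$ that lies on a closed path.

Now replace the digit of every edge by $d-\phi(q)+\theta\phi(q')$. By telescoping, the value of an accepting path changes only by the constant $-\phi(q_0)$, where $q_0$ is the initial state. We absorb its trace in $b$. Nonzero digits remain only on edges lying on no closed path, and a path uses each of these at most once. So the new expansion is sparse.

To select an alternative, test whether the finite linear system \eqref{cob} has a solution in $\Q(\theta)$.
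\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Theorem~\ref{tame}, (a) implies both (b) and (c).

Suppose $F$ has no grids. By Lemmas~\ref{p1}--\ref{p3} and Theorem~\ref{expand}, its members have $(\theta,p)$-expansions. If $\theta$ is not Pisot, then neither is any power of it. In that case Lemmas~\ref{nonpisot} and~\ref{sparse} show that the expansions can be taken sparse. So $F$ is tame.

Thus a set that is not tame has grids, and by Lemma~\ref{grid} finitely many relations of $\SF$ have an undecidable theory. Then (c) fails. So does (b), since these relations cannot all be automatic.

To decide tameness, run two searches in parallel. The first looks for words violating one of (P1)--(P3). If it succeeds, $F$ is not tame. The second enumerates pairs $(\theta,p)$ and automata specifying candidate expansions for all members of $F$. A candidate defines a rational series with a computable linear representation: in the automaton of Lemma~\ref{sparse}, give an edge with digit $d$ the weight $\left(\begin{smallmatrix}\theta&d\\0&1\end{smallmatrix}\right)$, viewed as a matrix over $\Q$. Equality of rational series is decidable, so candidates can be checked.

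By Theorem~\ref{expand}, one of the searches succeeds. If the second does and $\theta$ is Pisot, then $F$ is tame. If it does and $\theta$ is not Pisot, Lemmas~\ref{nonpisot} and~\ref{sparse} give the answer.
\end{proof}

\section{Enumeration}\label{enum}

We return to a Pisot numeration system $U$, with digit set $A$. The canonical representation of a tuple in $\N^d$ is the shortest word over $\Sigma=A^d$ whose coordinates are the greedy representations, padded with zeros. We regard $f:\N^d\to\N$ as a function on $\Sigma^*$ that vanishes on non-canonical words. Then $f$ is \emph{$U$-regular} if this function is a rational series. Transposing the matrices shows that the order of the digits does not matter here.

\begin{proof}[Proof of Theorem~\ref{seq}]
If $f$ is synchronized, apply Theorem~\ref{bh}. Suppose it is not. Let $g(n_1,\dots,n_d)=n_1$, which is $U$-regular by Example~\ref{ex}, and put $F=\{f,g\}$. The relation $f(w)=g(w')$ is not automatic, since otherwise the graph of $f$ would be. By Theorem~\ref{main}, finitely many relations of $\SF$ have an undecidable theory. We interpret them in $(\N,+,V_U,f)$.

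We have $U_{j+1}-U_j\asymp\alpha^j\asymp U_j$. So there is $q\ge1$ such that
$$U_j+U_{j-q}+U_{j-2q}+\cdots<U_{j+1}\qquad(j\ge0).$$
Hence every sum of distinct $U_t$ with indices congruent modulo $q$ is a greedy representation. Code a word $w\in\Sigma^*$ by the $q|\Sigma|$ integers
$$\sum\{U_t:t\equiv i\!\!\pmod q,\ w_t=a\}\qquad(0\le i<q,\ a\in\Sigma).$$
This coding is injective, and an automaton can compare $w$ with the representation of its code. So the set of codes, the image of each automatic relation, and the relation ``this code stands for the canonical representation of $\bar n$'' are $U$-automatic. By Theorem~\ref{bh} they are definable. Using the last of them, each $F$-inequality becomes definable from $+$, $V_U$ and $f$.
\end{proof}

\begin{corollary}\label{count}
Let $\varphi(\bar x,\bar y)$ be a formula of $(\N,+,V_U)$ having finitely many solutions $\bar y$ for each $\bar x$, and let $f(\bar x)$ be their number. Either $f$ is already definable in $(\N,+,V_U)$, or $\Th(\N,+,V_U,f)$ is undecidable.
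\end{corollary}

\begin{proof}
As in \cite{CRS,MS}, counting paths in a deterministic automaton for $\varphi$ shows that $f$ is $U$-regular. Now use Theorems~\ref{bh} and~\ref{seq}.
\end{proof}

This applies to the counts computed by Mousavi and Shallit.

\begin{corollary}
Let $U$ be the Tribonacci system, and let $f(n)$ be the number of occurrences of squares in ${\bf T}[0..n-1]$. Then $\Th(\N,+,V_U,f)$ is undecidable. The same holds for cubes.
\end{corollary}

\begin{proof}
By the pumping lemma, a synchronized function of one variable is $O(n)$. The formulas in \cite[\S4]{MS} show that $f(U_j)\asymp jU_j$ in both cases.
\end{proof}

\section{Abelian properties}\label{abel}

Let $\bf x$ be a $U$-automatic word, so that the positions of each letter form a $U$-automatic set. Put $S_a(n)=|{\bf x}[0..n-1]|_a$. These functions are $U$-regular, as in Corollary~\ref{count}.

Shallit \cite{Sh} developed the remark in \cite{MS} into a method for computing abelian complexity when it is bounded and the $S_a$ are synchronized. In the other direction, Schaeffer \cite{Sch} showed that occurrences of abelian squares in the paperfolding word are not recognized by an automaton. Burns \cite{Bur} showed that the running sums of the paperfolding, period-doubling, Rudin--Shapiro and Fibonacci--Thue--Morse words are not synchronized. By Theorem~\ref{seq}, each of these sums gives an undecidable theory. Here is a combinatorial criterion.

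\begin{theorem}
Let $U$ be a Pisot numeration system, and let $\bf x$ be a $U$-automatic word in which every letter $a$ has a frequency $\rho_a=\lim S_a(n)/n$. Then $\Th(\N,+,V_U,(S_a)_a)$ is decidable if and only if the abelian complexity of $\bf x$ is bounded.
\end{theorem}

\begin{proof}
We first recall a well-known reformulation. The numbers of $a$'s in the factors of length $n$ form an interval of integers. Averaging over consecutive blocks shows that $\rho_an$ lies between its endpoints. So the abelian complexity is bounded if and only if each $S_a(n)-\rho_an$ is bounded. Fix $a$ and drop the subscript. By Theorems~\ref{bh} and~\ref{seq}, it suffices to show that $S$ is synchronized if and only if $D(n)=S(n)-\rho n$ is bounded. Write $U_j=\Tr(c\alpha^j)$, so that $U_j-c\alpha^j$ decays geometrically.

Suppose $S$ is synchronized. Take an automaton with $k$ states for its graph. For a word $z$ of digit pairs $(n_j,s_j)$, put $\delta(z)=c\sum_j(s_j-\rho n_j)\alpha^j$. Then $|\delta(z)|\le C\alpha^{|z|}$ for a constant $C$. If $z$ represents $(n,S(n))$, then $\delta(z)=D(n)+O(1)$.

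Write a long accepted word as $z=z_1z_2$ with $|z_1|=k$. By pumping, there are arbitrarily long $z_1'$ such that $z_1'z_2$ is accepted. Put $m=|z_1'|$ and keep $z_2$ fixed. Since $D(n)=o(n)$, we get
$$\delta(z_1')+\alpha^m\delta(z_2)=\delta(z_1'z_2)=o(\alpha^m).$$
Hence $|\delta(z_2)|\le C$ and $|\delta(z)|\le2C\alpha^k$. So $D$ is bounded.

Conversely, suppose $D$ is bounded. Then $S(U_j)=\rho c\alpha^j+O(1)$. Since $S$ is regular, $G(X)=\sum_jS(U_j)X^j$ belongs to $\Q(X)$. Therefore $\rho c=\lim_{X\to1/\alpha}(1-\alpha X)G(X)$ belongs to $\Q(\alpha)$. The function
$$S'(n)=\Tr\Bigl(\sum_j\rho c\,n_j\alpha^j\Bigr)=\rho n+O(1)$$
is a rational series with bounded denominators. Thus $S-S'$ is a rational series with finitely many values, and such a series takes each value on a regular language \cite{BR}. So $S$ has an $(\alpha,1)$-expansion. The function $n\mapsto n$ has one too, and Theorem~\ref{tame} shows that the relation $S(n)=m$ is automatic.
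\end{proof}

Theorem~\ref{main} also applies when counts are only compared with each other. No assumption on frequencies is then needed.

\begin{theorem}
Let $U$ be a Pisot numeration system, $\bf x$ a $U$-automatic word, and $a$ a letter. Let $E_a(i,j,k,l)$ mean that $i\le j$, $k\le l$, and the factors ${\bf x}[i..j-1]$ and ${\bf x}[k..l-1]$, possibly of different lengths, contain equally many $a$'s. Either $E_a$ is $U$-automatic, or $\Th(\N,+,V_U,E_a)$ is undecidable.
\end{theorem}

\begin{proof}
Put $F=\{S_a\}$. If $F$ is tame, then $E_a$ is automatic. Otherwise $a$ occurs infinitely often, so $S_a$ is nondecreasing and onto $\N$. The formula $E_a(0,i,0,j)$ defines $S_a(i)=S_a(j)$, and
$$\exists l\ \bigl(E_a(0,k,0,l)\wedge E_a(0,i,j,l)\bigr)$$
defines $S_a(i)+S_a(j)=S_a(k)$. Since $S_a$ is onto, all linear inequalities between its values are therefore definable from $E_a$. Apply Theorem~\ref{main} and the coding of words from Section~\ref{enum}.
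\end{proof}

\section{Questions we leave open}

Our arguments do not answer the following.
\begin{itemize}
\item In the undecidable case of Theorem~\ref{seq}, is multiplication always definable?
\item Is there a similar dichotomy for abelian equivalence alone? That relation compares only factors of equal length, and we do not know whether it defines $E_a$.
\item What replaces Theorem~\ref{main} if only linear equations are allowed, or if the series take non-integer values?
\item What is the complexity of testing tameness? The algorithm given here comes with no bound, and we have not implemented it.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{AS} J.-P. Allouche and J. Shallit. The ring of $k$-regular sequences. \emph{Theoret. Comput. Sci.} 98 (1992).

\bibitem{BF} D. Berend and C. Frougny. Computability by finite automata and Pisot bases. \emph{Math. Systems Theory} 27 (1994).

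\bibitem{Ber} R. Berger. The undecidability of the domino problem. \emph{Mem. Amer. Math. Soc.} 66 (1966).

\bibitem{BR} J. Berstel and C. Reutenauer. \emph{Noncommutative Rational Series with Applications}. Cambridge University Press, 2011.

\bibitem{Be97} A. B\`es. Undecidable extensions of B\"uchi arithmetic and Cobham--Sem\"enov theorem. \emph{J. Symbolic Logic} 62 (1997).

\bibitem{Be13} A. B\`es. Expansions of MSO by cardinality relations. \emph{Log. Methods Comput. Sci.} 9 (2013).

\bibitem{BH} V. Bruy\`ere and G. Hansel. Bertrand numeration systems and recognizability. \emph{Theoret. Comput. Sci.} 181 (1997).

\bibitem{Bu} J. R. B\"uchi. Weak second-order arithmetic and finite automata. \emph{Z. Math. Logik Grundlagen Math.} 6 (1960).

\bibitem{Bur} R. Burns. Synchronisation of running sums of automatic sequences. arXiv:2405.17536, 2024.

\bibitem{CM} A. Carpi and C. Maggi. On synchronized sequences and their separators. \emph{RAIRO Theor. Inform. Appl.} 35 (2001).

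\bibitem{CRS} \'E. Charlier, N. Rampersad, and J. Shallit. Enumeration and decidable properties of automatic sequences. \emph{Internat. J. Found. Comput. Sci.} 23 (2012).

\bibitem{CP} G. Cherlin and F. Point. On extensions of Presburger arithmetic. In \emph{Proc. 4th Easter Conference on Model Theory}, 1986.

\bibitem{ER} C. C. Elgot and M. O. Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. \emph{J. Symbolic Logic} 31 (1966).

\bibitem{Fr} C. Frougny. Representations of numbers and finite automata. \emph{Math. Systems Theory} 25 (1992).

\bibitem{HS} P. Hieronymi and C. Schulz. A strong version of Cobham's theorem. In \emph{Proc. STOC}, 2022.

\bibitem{KNO} T. Karimov, J. Nieuwveld, and J. Ouaknine. Rich sequences and decidability of arithmetic theories. arXiv:2609.20415, 2026.

\bibitem{MZ} R. McNaughton and Y. Zalcstein. The Burnside problem for semigroups. \emph{J. Algebra} 34 (1975).

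\bibitem{MS} H. Mousavi and J. Shallit. Mechanical proofs of properties of the Tribonacci word. arXiv:1407.5841, 2014.

\bibitem{RS} N. Rampersad and J. Shallit. Rudin--Shapiro sums via automata theory and logic. In \emph{Proc. WORDS}, 2023.

\bibitem{Sch} L. Schaeffer. \emph{Deciding Properties of Automatic Sequences}. Master's thesis, University of Waterloo, 2013.

\bibitem{See} D. Seese. The structure of the models of decidable monadic theories of graphs. \emph{Ann. Pure Appl. Logic} 53 (1991).

\bibitem{Sem} A. L. Semenov. On certain extensions of the arithmetic of addition of natural numbers. \emph{Math. USSR Izv.} 15 (1980).

\bibitem{Sh} J. Shallit. Abelian complexity and synchronization. arXiv:2011.00453, 2020.

\bibitem{Tho} W. Thomas. A note on undecidable extensions of monadic second order successor arithmetic. \emph{Arch. Math. Logik Grundlagenforsch.} 17 (1975).

\bibitem{Vi} R. Villemaire. The theory of $\langle\N,+,V_k,V_l\rangle$ is undecidable. \emph{Theoret. Comput. Sci.} 106 (1992).

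\end{thebibliography}

\end{document}
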